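# A short convergence proof for reflection methods in submodular optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jegelka, Bach and Sra minimize a sum of submodular functions by reflecting a point back and forth between two polyhedra. Their main theorem, taken from Bauschke, Combettes and Luke, says that this finds a closest pair of points even when the iterates diverge. The established proof goes through the asymptotic theory of nonexpansive maps without fixed points. We give a direct proof that does not need this theory. It compares the iterates with a straight ray, one reflection at a time, and applies the parallelogram law. The proof holds in any Hilbert space, for any two closed convex sets whose distance is attained. A few more lines give the stronger theorem of Bauschke and Moursi that the projected iterates converge weakly.

## 1 Introduction

A real function $F$ on the subsets of a finite set $V$ is *submodular* when $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$ for all $S,S'$. In applications, $F$ is often a sum of terms that are easy to minimize separately. Jegelka, Bach and Sra [12] reduce the minimization of such a sum to the *best approximation problem*
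$$\min\ \|a-b\|\quad\text{s.t. } a\in\mathcal A,\ b\in\mathcal B \tag{1}$$
for two polyhedra. They solve (1) by the Douglas–Rachford (DR) iteration [13]
$$z_{k+1}=Tz_k,\qquad T=\tfrac12(\mathrm I+R_{\mathcal A}R_{\mathcal B}),\qquad x_k=\Pi_{\mathcal B}z_k, \tag{2}$$
where $\Pi_C$ is the projection onto $C$ and $R_C=2\Pi_C-\mathrm I$ is the reflection. The polyhedra are typically disjoint, and then $z_k$ escapes to infinity. Their main theorem [12, Thm. 3] states that the *shadows* $x_k$ nevertheless stay bounded, and that their cluster points yield solutions of (1).

That theorem is quoted from Bauschke, Combettes and Luke [6, Thm. 3.13]. Their proof starts from the general theory of nonexpansive maps [4, 16], identifies the minimal displacement of $T$ with the gap between the sets, and studies the fixed points of a translate of $T$. Bauschke and Moursi [8] later proved that the shadows converge weakly, using the theorem of [6] as an input. The tutorial [2] gives a simplified finite-dimensional proof of divergence, but refers to [6, 8] for the shadows of disjoint sets. Svaiter's theorem [18] and its streamlined proof [19] apply only when the sets intersect. Recent work on more than two sets [9] again builds on [4].

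Our observation is that the general theory can be skipped. Let $(b+v,b)$ solve (1). The two reflections act on the ray $\{b+tv\mid t\ge0\}$ by
$$b+tv\ \longmapsto\ b-tv\ \longmapsto\ b+(t+2)v .$$
Reflections do not increase distances, so comparing $z_k$ with $b+kv$ gives a chain of two inequalities. This chain yields the theorem. Squeezing its middle term yields convergence of the shadows.

The ray itself is known. It occurs in [6], and the monotonicity of $\|z_k-kv-b\|$ is used in [7, 8]. What we add is a proof in which it replaces the general theory, together with the squeezing argument, which we have not seen elsewhere.

Our contributions are as follows. (1) In Sections 4.1 and 4.2 we prove all of [12, Thm. 3], using only the textbook facts of Section 2. (2) In Section 4.3 we obtain the theorem of [8] from the same chain. Sections 3 and 4.4 and the appendices supply the link to submodular minimization, a rate, and the case of an unattained distance. The main proof does not depend on them.

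## 2 Review of the required facts from convex analysis

We work in a real Hilbert space, and $\mathcal A,\mathcal B,C$ denote nonempty closed convex sets. A bounded sequence has a weak cluster point, and it converges weakly if it has only one. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous [5]. In the finite-dimensional setting of [12], the word "weak" may be ignored.

**Projections and reflections.** A point $p\in C$ equals $\Pi_Cz$ if and only if
$$\langle z-p,\,c-p\rangle\le0\quad\text{for all }c\in C \tag{3}$$
[5, Thm. 3.16]. This has two consequences.

(a) *$R_C$ is nonexpansive, and hence so are $\Pi_C$ and $T$.* Put $d=z-z'$ and $e=\Pi_Cz-\Pi_Cz'$. Adding two instances of (3) gives $\langle d-e,e\rangle\ge0$. Thus $\|2e-d\|^2=\|d\|^2-4\langle d-e,e\rangle\le\|d\|^2$.

(b) *If $\Pi_C(p+w)=p$, then $R_C(p+tw)=p-tw$ for all $t\ge0$.* Indeed, (3) remains true when $z-p$ is multiplied by $t$.

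**Two identities.** By the parallelogram law, the midpoint $m=\frac12(p+q)$ satisfies
$$\|m\|^2+\|m-p\|^2=\tfrac12\|p\|^2+\tfrac12\|q\|^2. \tag{4}$$
Next, the identity $2\langle w,p-q\rangle=\|w-q\|^2-\|w-p\|^2+\|p\|^2-\|q\|^2$ shows that
$$\|w_k-p\|\text{ and }\|w_k-q\|\text{ converge}\quad\Longrightarrow\quad\langle w_k,p-q\rangle\text{ converges}. \tag{5}$$

**Closest pairs.** We call a solution of (1) a *closest pair*. If one exists, let $v$ be the unique element of least norm in the convex set $\mathcal A-\mathcal B$, and put
$$E=\{b\in\mathcal B\mid b+v\in\mathcal A\}.$$
The closest pairs are exactly the pairs $(b+v,b)$ with $b\in E$, and $v=0$ if and only if $\mathcal A\cap\mathcal B\ne\varnothing$.

Two nonempty polyhedra (finite intersections of closed half-spaces) always have a closest pair. In finite dimension, a linear image of a polyhedron is a polyhedron [17, Thm. 19.3], so $\mathcal A-\mathcal B$ is closed and has an element of least norm. The general case reduces to this one. Projection onto the span of the finitely many normals maps each polyhedron into itself and does not increase distances.

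## 3 From decomposable functions to closest pairs

We recall how (1) arises in [12]. Let $V=\{1,\dots,n\}$ and $F=\sum_{j=1}^rF_j$, where each $F_j$ is submodular and $F_j(\varnothing)=0$. Write $y(S)=\sum_{i\in S}y(i)$ for $y\in\mathbb R^n$. The base polytope of $F_j$ is
$$B(F_j)=\{y\in\mathbb R^n\mid y(S)\le F_j(S)\text{ for all }S\subseteq V,\ \ y(V)=F_j(V)\}.$$
By Edmonds' theorem [10], the Lovász extension of $F_j$ is the support function of $B(F_j)$. The Lovász extension of $F$ is therefore $f(\xi)=\max_{s\in K}\langle s,\xi\rangle$, where $K=\sum_jB(F_j)$. The two polyhedra are
$$\mathcal A=\Big\{(\lambda_1,\dots,\lambda_r)\in(\mathbb R^n)^r\ \Big|\ \sum\nolimits_j\lambda_j=0\Big\},\qquad \mathcal B=\prod\nolimits_jB(F_j). \tag{6}$$
The following lemma collects known facts [3, 11, 12]. It is proved in Appendix A.

**Lemma 1.** *Let $s^*$ be the point of least norm in $K$, and let $\xi^*=-s^*$. Then $\xi^*$ minimizes $f(\xi)+\frac12\|\xi\|^2$, and $S^*=\{i\mid\xi^*_i\ge0\}$ minimizes $F$. For the sets (6), every $y\in\mathcal B$ satisfies*
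$$\Big\|\sum\nolimits_jy_j-s^*\Big\|^2\le r\big(\operatorname{dist}(y,\mathcal A)^2-\|v\|^2\big).$$

## 4 Analysis of the algorithm

In Sections 4.1–4.3, $\mathcal A$ and $\mathcal B$ are any two closed convex sets that have a closest pair, and $z_0$ is arbitrary. Put $a_k=\Pi_{\mathcal A}R_{\mathcal B}z_k$. Since $R_{\mathcal A}R_{\mathcal B}z_k=2a_k-2x_k+z_k$, the steps of (2) are
$$z_{k+1}-z_k=a_k-x_k .$$

### 4.1 Removing the drift

Iteration $k$ visits $z_k$ and its two successive reflections. We shift each of these three points by a multiple of $v$:
$$u_k=z_k-kv,\qquad u_k'=R_{\mathcal B}z_k+kv,\qquad u_k''=R_{\mathcal A}R_{\mathcal B}z_k-(k+2)v .$$
Both the shadow and the next shifted iterate are then midpoints:
$$x_k=\tfrac12(u_k+u_k'),\qquad u_{k+1}=\tfrac12(u_k+u_k''). \tag{7}$$

**Lemma 2.** *For all $b\in E$ and $k\ge0$,*
$$\|u_k''-b\|\le\|u_k'-b\|\le\|u_k-b\|. \tag{8}$$

*Proof.* Let $a=b+v$. As $(a,b)$ is a closest pair, $\Pi_{\mathcal B}(b+v)=b$ and $\Pi_{\mathcal A}(a-v)=a$. By (b),
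$$R_{\mathcal B}(b+kv)=b-kv=a-(k+1)v,\qquad R_{\mathcal A}(b-kv)=a+(k+1)v=b+(k+2)v .$$
Read from right to left, the terms of (8) are thus the distance between $z_k$ and $b+kv$, the distance between their images under $R_{\mathcal B}$, and the distance between their images under $R_{\mathcal A}R_{\mathcal B}$. Now apply (a). ∎

### 4.2 The main theorem

**Theorem 3** ([6]; [12, Thm. 3]). *Let $\mathcal A$ and $\mathcal B$ be nonempty polyhedra or, more generally, closed convex sets that have a closest pair. Then, for every $z_0$:*

1. *The sequences $\{x_k\}$, $\{a_k\}$ and $\{\Pi_{\mathcal A}x_k\}$ are bounded.*
2. *Every weak cluster point of $\{(a_k,x_k)\}$ or of $\{(\Pi_{\mathcal A}x_k,x_k)\}$ solves (1).*
3. *If $\mathcal A\cap\mathcal B=\varnothing$, then $\|z_k\|\to\infty$.*
4. *If $\mathcal A\cap\mathcal B\ne\varnothing$, then $\{z_k\}$ converges weakly to a fixed point of $T$.*

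*Proof.* Fix $b\in E$ and apply (4) with $p=u_k-b$ and $q=u_k''-b$. By (7) and (8),
$$\|u_{k+1}-b\|^2+\|u_{k+1}-u_k\|^2\le\|u_k-b\|^2. \tag{9}$$
So $\|u_k-b\|$ is nonincreasing, and summing over $k$ shows that $u_{k+1}-u_k=a_k-x_k-v\to0$. Since $a_k\in\mathcal A$,
$$\|\Pi_{\mathcal A}x_k-x_k\|\le\|a_k-x_k\|\to\|v\|. \tag{10}$$

*Part 1.* By (7) and (8), $\|x_k-b\|\le\|u_k-b\|\le\|z_0-b\|$. The other two sequences are then bounded by (10).

*Part 2.* A weak cluster point $(a,x)$ of either sequence lies in $\mathcal A\times\mathcal B$. By (10) and weak lower semicontinuity, $\|a-x\|\le\|v\|$.

*Part 3.* Here $v\ne0$, and $z_k=u_k+kv$ with $\{u_k\}$ bounded.

*Part 4.* Here $v=0$, so $z_k=u_k$ is bounded and $Tz_k-z_k\to0$. We finish with Opial's classical argument [15]. Let $p$ be a weak cluster point of $\{z_k\}$. By (a), $\|z_k-Tp\|\le\|z_k-p\|+o(1)$, so
$$\|p-Tp\|^2+2\langle z_k-p,\,p-Tp\rangle=\|z_k-Tp\|^2-\|z_k-p\|^2\le o(1).$$
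Passing to a subsequence that converges weakly to $p$ gives $Tp=p$. By (a) again, $\|z_k-p\|$ is nonincreasing. If $q$ is also a weak cluster point, then $\langle z_k,p-q\rangle$ converges by (5). Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. ∎

### 4.3 Convergence of the shadows

The two ends of (8) have the same limit, so the middle term converges too. This rules out a second cluster point of the shadows.

**Theorem 4** ([8, Thm. 5.5]). *Under the assumptions of Theorem 3, $\{x_k\}$ converges weakly to a point of $E$.*

*Proof.* For every $b\in E$, $\|u_k-b\|$ converges by (9). Also $u_k''-u_k=2(u_{k+1}-u_k)\to0$, so (8) forces $\|u_k'-b\|$ to converge.

Let $p,q$ be weak cluster points of the bounded sequence $\{x_k\}$. They lie in $E$, because $a_k-x_k\to v$. By (5), both $\langle u_k,p-q\rangle$ and $\langle u_k',p-q\rangle$ converge, and hence so does their average $\langle x_k,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. ∎

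### 4.4 Further consequences

Two complements are proved in Appendix B. The first is a rate. For related estimates on the steps of nonexpansive iterations, see [1, 14].

**Proposition 5.** *Under the assumptions of Theorem 3, for all $k\ge1$,*
$$\|a_k-x_k\|^2-\|v\|^2\le\operatorname{dist}(z_0,E)^2/k .$$

For the sets (6), let $\xi_k$ be minus the sum of the $r$ blocks of $x_k$. Lemma 1 and Proposition 5 give
$$\|\xi_k-\xi^*\|^2\le r\operatorname{dist}(z_0,E)^2/k .$$
The entries of $\xi^*$ on $S^*$ are strictly larger than its other entries. Hence, for all large $k$, the exact minimizer $S^*$ is a superlevel set of $\xi_k$.

The second complement is the case of [6, Thm. 3.13] that cannot occur for polyhedra.

**Proposition 6.** *Suppose that $\mathcal A$ and $\mathcal B$ have no closest pair, and let $\bar v$ be the element of least norm in the closure of $\mathcal A-\mathcal B$. Then $a_k-x_k\to\bar v$ and $\Pi_{\mathcal A}x_k-x_k\to\bar v$, while $\|x_k\|\to\infty$ and $\|z_k\|\to\infty$.*

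## 5 Comparison with existing proofs

Table 1 lists what each conclusion rests on. Nothing in its middle column is used above.

| Conclusion | Established route | Here |
|---|---|---|
| $a_k-x_k\to v$ | Convexity of the closure of $\operatorname{ran}(\mathrm I-T)$ and convergence of $z_k-Tz_k$ to its least element [4, 16]; identification of that element [6, Thm. 3.4] | Sum (9) |
| $z_k$ diverges | Divergence theorem for averaged maps without fixed points [4], [2, Thm. 3] | $z_k=u_k+kv$ |
| $x_k$ is bounded | Description, by normal cones, of the fixed points of a translate of $T$, and of their orbits [6, Thm. 3.5, Lemma 3.12] | $x_k$ is a midpoint |
| $x_k$ converges weakly | The theorem of [6], summability identities, and a Fejér principle for pairs of sequences [8, Cor. 5.2, Lemma 5.3] | Squeeze (8) |

*Table 1: Ingredients of the established proofs and of the present one.*

The saving comes from the order of the argument. The established route first determines the limiting step of a general operator and then relates it to the two sets. A closest pair specifies that step in advance, so the drift can be subtracted from the start. Part 4 of Theorem 3 involves no drift, and we claim no simplification of its classical proof.

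## 6 Conclusion

Once the drift is subtracted, DR for disjoint sets is no harder to analyze than DR for intersecting sets. The chain (8) gives both the theorem behind the method of [12] and its later strengthening. It would be interesting to find such a chain for graph splitting methods on several sets, where [9] proves convergence of the shadows for affine sets.

## Appendix A. Proof of Lemma 1

If $c^*$ is the point of least norm in $C$, then (3) with $z=0$ gives, for all $c\in C$,
$$\langle c,c^*\rangle\ge\|c^*\|^2,\qquad\text{and hence}\qquad\|c-c^*\|^2\le\|c\|^2-\|c^*\|^2. \tag{11}$$

**The proximal problem.** By (11) for $K$, we have $f(\xi^*)=\langle s^*,\xi^*\rangle=-\|s^*\|^2$. For every $\xi$,
$$f(\xi)+\tfrac12\|\xi\|^2\ge\langle s^*,\xi\rangle+\tfrac12\|\xi\|^2\ge-\tfrac12\|s^*\|^2,$$
and both inequalities are equalities at $\xi^*$.

**The discrete problem.** Relabel $V$ so that $\xi^*_1\ge\dots\ge\xi^*_n$, and let $S_m=\{1,\dots,m\}$. By the definition of the Lovász extension, $f(\xi^*)=\sum_m\xi^*_m\big(F(S_m)-F(S_{m-1})\big)$. Since $s^*(V)=F(V)$, summation by parts gives
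$$0=f(\xi^*)-\langle s^*,\xi^*\rangle=\sum_{m=1}^{n-1}(\xi^*_m-\xi^*_{m+1})\big(F(S_m)-s^*(S_m)\big).$$
As $s^*\in K$, we have $s^*(S)\le F(S)$ for all $S$, so every term vanishes. The set $S^*$ is $\varnothing$, $V$, or some $S_m$ with $\xi^*_m>\xi^*_{m+1}$. In each case $F(S^*)=s^*(S^*)$. Finally, $S^*$ indexes the nonpositive entries of $s^*$, so $s^*(S^*)\le s^*(S)\le F(S)$ for all $S$.

**The error bound.** Projection onto $\mathcal A$ subtracts the mean of the blocks from each block. Thus $r\operatorname{dist}(y,\mathcal A)^2=\|\sum_jy_j\|^2$. Minimizing over $y\in\mathcal B$ gives $r\|v\|^2=\|s^*\|^2$, and the bound is (11) for $K$. ∎

## Appendix B. Rates and unattained distances

Write $d_k=a_k-x_k=z_{k+1}-z_k$. Since $T$ is nonexpansive, the step lengths along any orbit of $T$ are nonincreasing. Moreover, (a) and (4), with $p=z-w$ and $q=R_{\mathcal A}R_{\mathcal B}z-R_{\mathcal A}R_{\mathcal B}w$, give the standard inequality [13]
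$$\|Tz-Tw\|^2+\|(Tz-z)-(Tw-w)\|^2\le\|z-w\|^2. \tag{12}$$

### B.1 Proof of Proposition 5

Let $b\in E$ and $j\ge1$. By the proof of Lemma 2, the point $w=b+(j-1)v$ satisfies $Tw=w+v$. With $z=z_j$, inequality (12) reads
$$\|u_{j+1}-b+v\|^2+\|d_j-v\|^2\le\|u_j-b+v\|^2 .$$
Expanding, and using $u_{j+1}-u_j=d_j-v$, we get
$$\|d_j\|^2-\|v\|^2\le\|u_j-b\|^2-\|u_{j+1}-b\|^2 .$$
Sum over $j=1,\dots,k$. Since $\|d_k\|\le\|d_j\|$,
$$k\big(\|d_k\|^2-\|v\|^2\big)\le\|u_1-b\|^2\le\|z_0-b\|^2,$$
where the last step is (9). Now minimize over $b\in E$. ∎

### B.2 Proof of Proposition 6

Take any $b\in\mathcal B$ and let $w_k=T^kb$. As in [8, Cor. 5.2], summing (12) along the orbits $\{z_k\}$ and $\{w_k\}$ gives $d_k-(w_{k+1}-w_k)\to0$. Since $Tb=\Pi_{\mathcal A}b$,
$$\limsup_k\|d_k\|\le\|w_1-w_0\|=\operatorname{dist}(b,\mathcal A).$$
Taking the infimum over $b$ gives $\limsup_k\|d_k\|\le\|\bar v\|$. Both $d_k$ and $\Pi_{\mathcal A}x_k-x_k$ lie in $\mathcal A-\mathcal B$, and the second is no longer than the first. By (11), both converge to $\bar v$.

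If $\{x_k\}$ had a bounded subsequence, it would have a weak cluster point $x\in\mathcal B$. Then $x+\bar v$ would be a weak cluster point of $\{a_k\}$, and $(x+\bar v,x)$ would be a closest pair. Hence $\|x_k\|\to\infty$. As $\Pi_{\mathcal B}$ is nonexpansive, $\|z_k\|\to\infty$ as well. ∎
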